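# A short convergence proof for the extragradient method with conjugate gradient-type direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arzuka, Chaipunya and Kumam proposed an extragradient method with a conjugate gradient-type direction for solvable monotone Lipschitz variational inequalities in Hilbert spaces. Their main theorem asserts that the iterates converge weakly to a solution, which its proof identifies as the strong limit of their projections onto the solution set. The statement lacks a necessary condition preventing the step sizes $\lambda_j$ from decaying too fast. For steps bounded away from zero, we give a short self-contained proof under weaker versions of the original hypotheses. It uses a single estimate, and one further line replaces Opial's lemma, the Cauchy argument for the projections and the identification of the two limits. A second estimate extends the proof to $\sum\lambda_j^2=\infty$, and an example shows that the theorem fails whenever $\sum\lambda_j^2<\infty$.

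2020 *Mathematics Subject Classification.* 47J25, 65K15.

*Key words and phrases.* Extragradient method; monotone operators; variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $W:C\to H$ be monotone and $L$-Lipschitz continuous. This paper concerns the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle W(x^*),y-x^*\rangle\ge 0,\quad \forall y\in C, \tag{1.1}$$

whose solution set $S=\mathrm{VIP}(W,C)$ is assumed to be nonempty. The classical scheme for (1.1) is the extragradient method of Korpelevich [8],

$$\begin{cases} y_j=P_C(x_j-\lambda_jW(x_j)),\\ x_{j+1}=P_C(x_j-\lambda_jW(y_j)).\end{cases} \tag{1.2}$$

When the steps stay in a compact subinterval of $(0,1/L)$, the iterates converge weakly to the strong limit of $\{P_S(x_j)\}$. Nadezhkina and Takahashi [10] proved a theorem of this form for a relaxed version of (1.2).

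Dong, Gibali, Jiang and Tang [6] studied the perturbed scheme

$$\begin{cases} y_j=P_C(x_j-\lambda_jW(x_j)+e_j^1),\\ x_{j+1}=P_C(x_j-\lambda_jW(y_j)+e_j^2),\end{cases} \tag{1.3}$$

and proved weak convergence for summable errors and Armijo-type steps. Svaiter [14] treated summable errors by means of approximate resolvents.

Arzuka, Chaipunya and Kumam [2] used a conjugate gradient-type direction in the first line of (1.2). Their method, Algorithm 1 below, has the form (1.3) with $\|e_j^1\|\le\lambda_j\Gamma_j$ and $e_j^2=0$, where $\Gamma_j\in[0,1)$. Their main result [2, Theorem 3.1] assumes

$$\sum_j\Gamma_j<\infty,\qquad \liminf_{j\to\infty}(1-3L^2\lambda_j^2)>0, \tag{1.4}$$

and concludes that, for some $\pi\in S$,

$$x_j\rightharpoonup\pi\qquad\text{and}\qquad \|P_S(x_j)-\pi\|\to0. \tag{1.5}$$

**Remark 1.1.** *The printed statement needs two corrections. First, it has $P_C$ in place of $P_S$. This is a misprint: $x_j\in C$ for $j\ge1$, and the proof in [2] works with $P_S$. Second, (1.4) alone does not imply (1.5), as Example 4.1 shows. The passage to the limit in [2, (3.26)] discards a term containing $(x_{j+1}-x_j)/\lambda_j$, and so tacitly uses $\liminf_j\lambda_j>0$.*

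For steps bounded away from zero, the shortest route to (1.5) that we know from the literature has six parts:

- (a) the basic extragradient estimate;
- (b) a lemma on almost decreasing real sequences [16];
- (c) a second computation with the projection step, showing that weak cluster points are solutions, through maximal monotonicity [2, 6] or a lemma of Minty type [18];
- (d) Opial's argument [12] for uniqueness of the weak cluster point;
- (e) a proof that $\{P_S(x_j)\}$ is a Cauchy sequence ([2, Lemma 3.4]; see also [5, 15]);
- (f) the identification of the limits found in (d) and (e).

We write (a), derived as in Nemirovski [11], in a form from which (b) and (c) can be read off. We then replace (d), (e) and (f) together by the single line (3.11), which shows that *every* weak cluster point of $\{x_j\}$ is the strong limit of $\{P_S(x_j)\}$. No convergence lemma is quoted, and neither normal cones nor maximal monotone operators occur.

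In place of (1.4), the proof needs only $\sum_j\Gamma_j^2<\infty$ and $\limsup_jL\lambda_j<1$. One additional estimate weakens the lower bound on the steps to $\sum_j\lambda_j^2=\infty$, which is necessary. The theorem of [2] is thus obtained for every choice of parameters for which it is true.

Section 2 contains the two elementary facts that we use. Section 3 states the algorithm and proves its convergence. Section 4 gives the counterexample for square-summable steps, and Section 5 concludes.

## 2. Preliminaries

**Definition 2.1.** *A mapping $W:C\to H$ is*

(i) *monotone if $\langle W(x)-W(y),x-y\rangle\ge0$ for all $x,y\in C$;*

(ii) *$L$-Lipschitz continuous, where $L>0$, if $\|W(x)-W(y)\|\le L\|x-y\|$ for all $x,y\in C$.*

A weak cluster point of a sequence is the limit of a weakly convergent subsequence. A bounded sequence in $H$ has at least one, and converges weakly if it has only one. Closed convex sets are weakly closed.

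The metric projection satisfies $\langle u-P_C(u),z-P_C(u)\rangle\le0$ for $u\in H$ and $z\in C$. Hence, for $p=P_C(x-g)$ and any *test point* $z\in C$,

$$2\langle g,p-z\rangle\le2\langle x-p,p-z\rangle=\|x-z\|^2-\|p-z\|^2-\|x-p\|^2. \tag{2.6}$$

**Lemma 2.1** (Minty [9]). *If $W$ is monotone and continuous, then*

$$S=\{x\in C:\ \langle W(z),x-z\rangle\le0\ \text{ for all } z\in C\}.$$

*In particular, $S$ is closed and convex.*

*Proof.* If $x\in S$ and $z\in C$, then $\langle W(z),x-z\rangle\le\langle W(x),x-z\rangle\le0$. Conversely, let $x$ belong to the set on the right and let $y\in C$. Taking $z=x+t(y-x)$ with $t\in(0,1]$ gives $\langle W(x+t(y-x)),y-x\rangle\ge0$. Now let $t\to0$. □

## 3. Convergence

The assumptions and the algorithm are those of [2].

**Assumption:**

$(A_1)$ The set $C\subset H$ is nonempty, closed and convex.

$(A_2)$ The operator $W:C\to H$ is monotone and $L$-Lipschitz continuous.

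$(A_3)$ $S\ne\emptyset$.

> **Algorithm 1** ([2]).
>
> **Initialization:** Choose $x_0$, $\Gamma_j\in[0,1)$, $\lambda_j\in(0,1)$ and $\psi>0$, and put $d_0=-W(x_0)$. For $j=0,1,\dots$, perform the following steps.
>
> **Step 1:** $\Theta_j=\Gamma_j/\max\{\|d_j\|,\psi\}$ and $d_{j+1}=-W(x_j)+\Theta_jd_j$.
>
> **Step 2:** $y_j=P_C(x_j+\lambda_jd_{j+1})$.
>
> **Step 3:** $x_{j+1}=P_C(x_j-\lambda_jW(y_j))$.

**Remark 3.2.** *All that we use about the direction is that $d_{j+1}=-W(x_j)+e_j$, where $e_j=\Theta_jd_j$ satisfies $\|e_j\|\le\Gamma_j$. A starting point $x_0\in H\setminus C$ is allowed, with any value assigned to $W(x_0)$, since the proofs use $(A_2)$ only at indices $j\ge1$.*

**Theorem 3.1.** *Let $(A_1)$–$(A_3)$ hold, and suppose that*

(i) $\sum_j\Gamma_j^2<\infty$;

(ii) $\limsup_{j}L\lambda_j<1$;

(iii) $\liminf_{j}\lambda_j>0$.

*Then the sequence $\{x_j\}$ of Algorithm 1 converges weakly to a point $\pi\in S$, and $\{P_S(x_j)\}$ converges strongly to $\pi$.*

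*Proof.* Fix $c\in(0,\frac12)$ and $J\ge1$ such that $L\lambda_j\le1-2c$ for $j\ge J$, and consider only such $j$. Put

$$a_j=\|x_j-y_j\|,\qquad b_j=\|y_j-x_{j+1}\|,\qquad f_j(z)=\|x_j-z\|^2+\frac1c\sum_{k\ge j}\Gamma_k^2.$$

*The estimate.* Let $z\in C$. Apply (2.6) to Step 3 with test point $z$, and to Step 2 with test point $x_{j+1}$. On adding, the terms $\|x_j-x_{j+1}\|^2$ cancel, and we get

$$\begin{aligned}2\lambda_j\langle W(y_j),y_j-z\rangle\le{}&\|x_j-z\|^2-\|x_{j+1}-z\|^2-a_j^2-b_j^2\\&+2\lambda_j\langle W(y_j)-W(x_j)+e_j,\;y_j-x_{j+1}\rangle.\end{aligned} \tag{3.7}$$

The last term is at most $2(1-2c)a_jb_j+2\Gamma_jb_j\le(1-c)(a_j^2+b_j^2)+\Gamma_j^2/c$. Using monotonicity on the left side, we obtain

$$2\lambda_j\langle W(z),y_j-z\rangle+c(a_j^2+b_j^2)\le f_j(z)-f_{j+1}(z),\qquad\forall z\in C. \tag{3.8}$$

*Cluster points.* For $z\in S$, both terms on the left of (3.8) are nonnegative. So $f_j(z)$ decreases to a limit $f(z)\ge0$, the sequence $\{x_j\}$ is bounded, and $\sum_j(a_j^2+b_j^2)<\infty$. In particular $x_j-x_{j+1}\to0$, so the right side of (3.8) tends to $0$ for *every* $z\in C$. By (iii) and $a_j\to0$,

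$$\limsup_{j\to\infty}\,\langle W(z),x_j-z\rangle\le0,\qquad\forall z\in C. \tag{3.9}$$

By Lemma 2.1, all weak cluster points of $\{x_j\}$ lie in $S$.

*The limit.* Let $\pi$ be any weak cluster point. We have $f_j(z)-f_j(\pi)=\|z-\pi\|^2+2\langle x_j-\pi,\pi-z\rangle$. Along a subsequence converging weakly to $\pi$, this gives

$$f(z)-f(\pi)=\|z-\pi\|^2,\qquad\forall z\in S. \tag{3.10}$$

The point $\eta_j=P_S(x_j)$ minimizes $f_j$ over $S$, and $f\le f_j$ on $S$. Therefore

$$\|\eta_j-\pi\|^2=f(\eta_j)-f(\pi)\le f_j(\eta_j)-f(\pi)\le f_j(\pi)-f(\pi)\longrightarrow0. \tag{3.11}$$

Thus every weak cluster point is the strong limit of $\{\eta_j\}$. Hence there is only one, and $x_j\rightharpoonup\pi$. □

**Remark 3.3.** *Estimates like (3.7), valid on all of $C$, are the usual source of ergodic rates; see [11] and [6, Theorem 3.8]. Adding the tail of the error series is a standard device. Identity (3.10) is the computation behind Opial's inequality [12]. It is also known that the projections of a Fejér monotone sequence converge to its asymptotic center; see [1, Fact 3.3]. The shortcut here is to evaluate (3.10) at the moving point $\eta_j$ before either sequence is known to converge. We have not seen this step in the literature on the method.*

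Condition (iii) was used only to obtain (3.9). The next result reaches (3.9) for steps that may tend to zero.

**Theorem 3.2.** *Theorem 3.1 remains true when* (iii) *is replaced by $\sum_j\lambda_j^2=\infty$.*

*Proof.* Keep the notation above. It suffices to prove (3.9). Define

$$v_{j+1}=\frac{x_j-x_{j+1}}{\lambda_j}+W(x_{j+1})-W(y_j).$$

Since $\lambda_j\|v_{j+1}\|\le a_j+2b_j$ for $j\ge J$, the series $\sum_j\lambda_j^2\|v_{j+1}\|^2$ converges. Hence $\liminf_j\|v_j\|=0$. Moreover, the inequality in (2.6), applied to Step 3 at index $j-1$, reads

$$\langle W(x_j),x_j-z\rangle\le\langle v_j,x_j-z\rangle,\qquad\forall z\in C,\ j\ge1. \tag{3.12}$$

Fix $j\ge J$, and write $u=(x_j-y_j)/\lambda_j$ and $w=(x_j-x_{j+1})/\lambda_j$. Then

$$\begin{aligned}
\langle v_{j+1},w\rangle&\le\langle W(x_{j+1}),w\rangle\le\langle W(x_j),w\rangle,\\
\langle W(x_j),u\rangle&\le\langle v_j,u\rangle,\\
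\langle W(x_j),w-u\rangle&\le\langle u+e_j,w-u\rangle.
\end{aligned}$$

The first line is (3.12) at index $j+1$ with $z=x_j$, followed by monotonicity. The second is (3.12) with $z=y_j$. The third is (2.6) for Step 2 with test point $x_{j+1}$. Adding them and using $2\langle v_j,u\rangle\le\|v_j\|^2+\|u\|^2$, we find

$$2\langle v_{j+1},w\rangle\le\|v_j\|^2+\|w\|^2-\|w-u\|^2+2\Gamma_j\|w-u\|.$$

Also $\|v_{j+1}-w\|^2=\|W(x_{j+1})-W(y_j)\|^2\le(1-c)\|w-u\|^2$. Consequently,

$$\begin{aligned}\|v_{j+1}\|^2&=\|v_{j+1}-w\|^2+2\langle v_{j+1},w\rangle-\|w\|^2\\&\le\|v_j\|^2-c\|w-u\|^2+2\Gamma_j\|w-u\|\le\|v_j\|^2+\Gamma_j^2/c.\end{aligned} \tag{3.13}$$

So $\|v_j\|^2+\frac1c\sum_{k\ge j}\Gamma_k^2$ is nonincreasing. Its lower limit is $0$, and therefore $v_j\to0$. By monotonicity, (3.12) and the boundedness of $\{x_j\}$, we have $\langle W(z),x_j-z\rangle\le\langle v_j,x_j-z\rangle\to0$ for each $z\in C$. This proves (3.9). □

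**Remark 3.4.** *The condition $\sum_j\lambda_j^2=\infty$, and its use together with a decreasing residual, come from the work of Brézis and Lions [3] on the proximal point method. For $\Gamma_j=0$, the decrease of the extragradient residual is due to Gorbunov, Loizou and Gidel [7] without constraints, and to Cai, Oikonomou and Zheng [4] with constraints. A related Hilbert space estimate, with the same test points as above, is [17, Theorem 2.2]. Shen and Kılınç-Karzan [13, Lemmas 5 and 6] treat the same vector $v_j$ in $\mathbb R^d$ with variable steps. Inequality (3.13) is a perturbed version of these results.*

## 4. Example

The familiar rotation of the plane shows that the step-size condition in Theorem 3.2 cannot be weakened.

**Example 4.1.** Let $L>0$, and take any parameters in Algorithm 1 with $\sum_j\lambda_j^2<\infty$. Let $H=C=\mathbb C$, regarded as $\mathbb R^2$, and let $W(x)=iLx$. Then $(A_1)$–$(A_3)$ hold and $S=\{0\}$. With $s_j=L\lambda_j$, the algorithm becomes

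$$x_{j+1}=(1-s_j^2-is_j)x_j-iL\lambda_j^2e_j,\qquad|e_j|\le1. \tag{4.14}$$

Put $m_j=|1-s_j^2-is_j|$, so that $m_j^2=1-s_j^2+s_j^4\ge\frac34$. Since $\sum_js_j^2<\infty$, the products $M_j=\prod_{k<j}m_k$ have a positive lower bound $\mu$. By (4.14),

$$\frac{|x_{j+1}|}{M_{j+1}}\ge\frac{|x_j|}{M_j}-\frac{L\lambda_j^2}{\mu}.$$

If $|x_0|\ge1+\frac L\mu\sum_k\lambda_k^2$, summation gives $|x_j|\ge M_j\ge\mu$ for all $j$. So $\{x_j\}$ does not converge to the solution.

In particular, the example applies to $\lambda_j=0.001/(10j+1)$. These are the steps used in the experiments of [2], and they satisfy the step-size condition in (1.4).

**Corollary 4.1.** *Fix $L>0$ and parameters of Algorithm 1 satisfying (1.4), or merely* (i) *and* (ii) *of Theorem 3.1. Then (1.5) holds for all problems satisfying $(A_1)$–$(A_3)$ and all starting points if and only if $\sum_j\lambda_j^2=\infty$.*

*Proof.* Condition (1.4) implies (i) because $\Gamma_j^2\le\Gamma_j$. It implies (ii) because it gives $\limsup_jL\lambda_j<1/\sqrt3$. Now apply Theorem 3.2 and Example 4.1. □

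## 5. Conclusion

For steps bounded away from zero, the convergence theorem of [2] follows from the estimate (3.8), Minty's lemma and the comparison (3.11), which yields the weak and the strong limit at once. The proof allows square-summable $\Gamma_j$ and raises the upper threshold for the steps from $1/(\sqrt3L)$ to $1/L$. Under these hypotheses, the additional estimate (3.13) extends the result to $\sum_j\lambda_j^2=\infty$. This is exactly the condition that must be added to the published statement.
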